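# CONVERGENCE AND DIVERGENCE OF THE MATRICES IN BROYDEN'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We settle the question whether the matrices of Broyden's first method must converge when its iterates converge superlinearly to a regular root. We assume unit steps, exact arithmetic, and a Jacobian that is Hölder continuous at the root. With one or two unknowns the matrices converge. With three or more they may diverge, even for the gradient of a strongly convex $C^\infty$ function. We characterize, by their Jordan structure relative to the Jacobian, the matrices that can be limit points of a divergent sequence. We also give an explicit quadratic system in nine unknowns for which divergence occurs from suitable starting data arbitrarily close to the root and its Jacobian.

## 1. Introduction

Consider the system

$$F(x)=0,\qquad F:\Omega\subset\mathbf R^n\to\mathbf R^n, \tag{1.1}$$

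with a solution $x^*$ at which $J=F'(x^*)$ is nonsingular. A quasi-Newton method for (1.1) produces points $x^k$ and matrices $B_k$ that stand in for the Jacobian. In a least change secant method, $B_{k+1}$ is as close to $B_k$ as the secant equation permits. The prototype is Broyden's first method [1].

The points are well understood. They converge locally and q-superlinearly [2], and also $2n$-step quadratically if $F'$ is Lipschitz continuous [5]. Martínez [13] proved local convergence for a large class of structured and inexact least change methods, which contains Broyden's. His analysis rests on the fact that the differences of consecutive parameters tend to zero [13, Theorem 3.3]. For Broyden's method this says

$$\|B_{k+1}-B_k\|\to0. \tag{1.2}$$

Statement (1.2) leaves open whether $\{B_k\}$ has a limit. This is an old question; see the surveys [4, 14] and the discussion in [9, 11]. Superlinear convergence does not require $B_k\to J$ [3, 4], although this does hold if the steps are uniformly linearly independent [15]. Ge and Powell [6] proved that the DFP and BFGS matrices converge to some limit near a nondegenerate minimizer, and Stoer [16] extended their theorem. For Broyden's method, Mannel proved convergence of the matrices when only one equation is nonlinear and the other rows of $B_0$ are exact [9], and also at certain singular roots [11]. To our knowledge, no divergent example at a regular root has been given, and the general case was open already for $n=2$.

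We show that the answer is affirmative for $n\le2$ and negative for $n\ge3$, and we identify the obstruction exactly. Divergence occurs even for a fixed quadratic polynomial system. In particular, the conclusion of [13, Theorem 3.3] cannot be improved to convergence of the parameters.

Two ingredients of our examples are familiar. Products of projections along slowly turning directions need not converge; for secant updates with freely prescribed steps, compare [17, §5]. Prescribing a trajectory and then fitting a function to it is a standard way to obtain quasi-Newton counterexamples [8, 12, 18]. The difficulty here is that the method must generate the turning steps itself, and that in the quadratic example no function is left to fit.

The results are stated in §2. The convergence theorem is proved in §3, and the divergent sequences are constructed in §4. Section 5 contains some comments.

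## 2. Description of the method and statement of the results

We use the Euclidean norm $|\cdot|$ and the Frobenius norm $\|\cdot\|$.

**Algorithm 2.1 (Broyden).** Given $x^0$ and $B_0$, for $k=0,1,2,\dots$ set

$$s_k=-B_k^{-1}F(x^k),\qquad x^{k+1}=x^k+s_k, \tag{2.1}$$

$$B_{k+1}=B_k+\frac{F(x^{k+1})s_k^T}{|s_k|^2}. \tag{2.2}$$

A *Broyden sequence* is an infinite sequence $(x^k,B_k)$ generated in this way, with $x^k\in\Omega$, $B_k$ nonsingular, and $s_k\ne0$. Every tail of a Broyden sequence is again one. If (2.2) holds and $B_k$ is nonsingular, the first equation of (2.1) is equivalent to the secant equation

$$B_{k+1}s_k=F(x^{k+1})-F(x^k). \tag{2.3}$$

If (2.1) holds for all $k$, then (2.2) is equivalent to

$$B_k=B_{k+1}\Big(I+\frac{s_{k+1}s_k^T}{|s_k|^2}\Big). \tag{2.4}$$

**Assumption 1.** The set $\Omega$ is open and convex, $F\in C^1(\Omega)$, $F(x^*)=0$, and $J=F'(x^*)$ is nonsingular. There are $C,p>0$ such that $\|F'(x)-J\|\le C|x-x^*|^p$ on $\Omega$.

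**Assumption 2.** The Broyden sequence satisfies $\sum_k|x^k-x^*|^p<\infty$.

Assumption 2 holds whenever $x^k\to x^*$ at least linearly. In particular, it holds if $(x^0,B_0)$ is close enough to $(x^*,J)$ [2].

**Definition.** A matrix $B$ is *exceptional* for $J$ if $M=J^{-1}B-I$ satisfies

$$\dim\ker M\ge2\qquad\text{and}\qquad \ker M\cap\operatorname{range}M\ne\{0\}. \tag{2.5}$$

Equivalently, the eigenvalue $1$ of $J^{-1}B$ has at least two Jordan blocks, not all of size one. Exceptional matrices exist only for $n\ge3$. In these dimensions they occur arbitrarily close to $J$: take $M$ with a single nonzero entry, off the diagonal.

**Theorem 2.1.** *Let Assumptions 1 and 2 hold. Then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and the characteristic polynomial of $J^{-1}B_k$ converges. If some limit point of $\{B_k\}$ is not exceptional, then $\{B_k\}$ converges. In particular, it converges if $n\le2$.*

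**Theorem 2.2.** *Let $J$ and $B_*$ be nonsingular, with $B_*$ exceptional for $J$. There are a $C^\infty$ map $F:\mathbf R^n\to\mathbf R^n$ with $F(0)=0$, $F'(0)=J$, and a Broyden sequence for $F$ with the following properties: Assumptions 1 and 2 hold with $p=1$, $x^k\to0$ q-superlinearly, and the limit points of $\{B_k\}$ form a circle through $B_*$. If $J$ is symmetric positive definite, $F$ can be taken to be the gradient of a strongly convex function.*

Thus, under Assumptions 1 and 2, the possible limit points of divergent sequences are precisely the nonsingular exceptional matrices.

For the last theorem, write $x=(\xi,y,z)\in\mathbf R\times\mathbf R^4\times\mathbf R^4$ and define

$$Q(x)=\big(0,\ \xi z,\ c(y)\big), \tag{2.6}$$

$$c(y)=\big(y_1(y_1+y_2),\ \ y_1y_2,\ \ (y_1+y_2)y_3-y_2y_4,\ \ (y_1+y_2)y_4+y_2y_3\big).$$

**Theorem 2.3.** *Let $F(x)=x+Q(x)$ on $\mathbf R^9$. More generally, let $F$ be any $C^1$ map near $0$ with $F(x)=x+Q(x)+O(|x|^3)$. For every $\delta>0$ there is a Broyden sequence with $|x^0|<\delta$ and $\|B_0-I\|<\delta$ such that $x^k\to0$ q-superlinearly and $\{B_k\}$ does not converge. Moreover, for every $\eta>0$,*

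$$\limsup_{k\to\infty}\ |x^{k+1}|/|x^k|^{1+\eta}=\infty. \tag{2.7}$$

Appending equations $x_i=0$ gives a quadratic example for every $n\ge9$.

## 3. Main convergence results

Assumptions 1 and 2 are in force in this section. Put

$$M_k=J^{-1}B_k-I,\qquad u_k=\frac{s_k}{|s_k|},\qquad r_k=\frac{J^{-1}F(x^{k+1})}{|s_k|},\qquad q_k=\frac{|s_{k+1}|}{|s_k|}.$$

By (2.1) and (2.2),

$$M_{k+1}=M_k+r_ku_k^T,\qquad r_k=-q_k(I+M_{k+1})u_{k+1}. \tag{3.1}$$

Part (a) of the first lemma comes from the usual bounded deterioration argument [2, 15]. Part (b) uses the fact that each residual determines the next step.

**Lemma 3.1.**

(a) *The sequence $M_kM_k^T$ converges, and $|M_ku_k|$, $|r_k|$, and $q_k$ are square summable.*

(b) *The sequences $|M_{k+1}r_k|$ and $|M_kr_k|$ are summable.*

*Proof.* Let $d_k=M_{k+1}u_k$. By (2.3) and Assumption 1,

$$|d_k|=O(|x^k-x^*|^p+|x^{k+1}-x^*|^p),$$

so $\sum|d_k|<\infty$. From $M_{k+1}=M_k(I-u_ku_k^T)+d_ku_k^T$ we obtain

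$$M_{k+1}M_{k+1}^T=M_kM_k^T-(M_ku_k)(M_ku_k)^T+d_kd_k^T. \tag{3.2}$$

Taking traces shows that $M_k$ is bounded and that $\sum|M_ku_k|^2<\infty$. Then $M_kM_k^T$ converges by (3.2), and $r_k=d_k-M_ku_k$ is square summable. Since $M_{k+1}u_{k+1}\to0$, (3.1) gives $q_k\le2|r_k|$ for large $k$. This proves (a).

By (3.1),

$$M_{k+1}r_k=-q_k(I+M_{k+1})M_{k+1}u_{k+1},$$

which is summable by (a) and the Cauchy–Schwarz inequality. Finally, $|M_{k+1}r_k-M_kr_k|\le|r_k|^2$. □

Let $\mathcal L$ be the set of limit points of $\{M_k\}$. By Lemma 3.1(a), all members of $\mathcal L$ are singular and have the same range.

**Lemma 3.2.** *The characteristic polynomial of $M_k$ converges, and $\det B_k$ has a nonzero limit.*

*Proof.* For $m\ge2$,

$$\operatorname{tr}M_{k+1}^m-\operatorname{tr}M_k^m=\sum_{i=0}^{m-1}u_k^TM_k^{m-1-i}M_{k+1}^{i}r_k.$$

Each term ends in $M_{k+1}r_k$ or $M_kr_k$. Hence $\operatorname{tr}M_k^m$ converges for every $m\ge2$.

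By Vandermonde's determinant, the power sums of orders $m\ge2$ determine the nonzero eigenvalues of a matrix, with their multiplicities. So all members of $\mathcal L$ have the same characteristic polynomial. This proves the first assertion. In particular, $\operatorname{tr}M_k$ converges.

Let $t_k=q_k\,u_k\cdot u_{k+1}$. By (3.1),

$$\operatorname{tr}M_{k+1}-\operatorname{tr}M_k=-t_k-q_k\,u_k^TM_{k+1}u_{k+1}.$$

The last term is summable, so $\sum t_k$ converges. Also $\sum t_k^2<\infty$. By (2.4), $\det B_k=(1+t_k)\det B_{k+1}$, and no factor $1+t_k$ vanishes. Therefore $\prod(1+t_k)$ converges to a nonzero number. □

The next lemma reduces convergence to finding a function that the update nearly conserves.

**Lemma 3.3.** *Let $M_*\in\mathcal L$. Suppose that a $C^2$ map $\Phi$, defined near $M_*$, has the following properties.*

(i) *There is $C$ such that $\|D\Phi(M)[ru^T]\|\le C(|Mr|+|r|\,|Mu|)$ for all $M$ near $M_*$, all $r$, and all unit vectors $u$.*

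(ii) *$M_*$ is the only point $M\in\mathcal L$ near $M_*$ with $\Phi(M)=\Phi(M_*)$.*

*Then $M_k\to M_*$.*

*Proof.* If $M_k$ and $M_{k+1}$ lie in a small ball about $M_*$, then

$$\|\Phi(M_{k+1})-\Phi(M_k)\|\le C'\big(|M_kr_k|+|r_k|\,|M_ku_k|+|r_k|^2\big). \tag{3.3}$$

The right-hand side is summable by Lemma 3.1.

Suppose that $M_k\not\to M_*$. Take $\rho>0$ small enough that $\|M_k-M_*\|\ge\rho$ infinitely often, and that (ii) and (3.3) apply in the ball of radius $2\rho$. Choose $k_i\to\infty$ with $M_{k_i}\to M_*$. Let $l_i$ be the first index after $k_i$ with $\|M_{l_i}-M_*\|\ge\rho$.

Since $r_k\to0$, a subsequence of $M_{l_i}$ tends to some $M\in\mathcal L$ with $\|M-M_*\|=\rho$. Summing (3.3) from $k_i$ to $l_i-1$ gives $\Phi(M)=\Phi(M_*)$. This contradicts (ii). □

*Proof of Theorem 2.1.* The assertions on boundedness and on the characteristic polynomial follow from Lemmas 3.1 and 3.2. Let $M_*\in\mathcal L$ violate (2.5). There are two cases.

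*Case 1: $\dim\ker M_*=1$.* For $M$ near $M_*$, the least eigenvalue of $M^TM$ is simple. Let $X(M)$ be the orthogonal projector on its eigenspace. Then $X$ is smooth, $\operatorname{tr}X=1$, and $|v-Xv|\le C|Mv|$ for all $v$.

Let $\phi_t$ be the local flow of $\dot M=X(M)$, and define

$$\Phi(M)=\phi_{\operatorname{tr}M_*-\operatorname{tr}M}(M).$$

The trace grows at unit speed along the flow. Hence $\Phi$ is constant on flow lines, and $D\Phi(M)[X(M)]=0$. For $|u|=1$,

$$ru^T=Xru^TX+O(|Mr|+|r|\,|Mu|),$$

and $Xru^TX$ is a multiple of $X$. This gives (i). Every $M\in\mathcal L$ has the same trace as $M_*$, so $\Phi(M)=M$ on $\mathcal L$ near $M_*$. This gives (ii).

*Case 2: $\ker M_*\cap\operatorname{range}M_*=\{0\}$.* If $M_*=0$, then $\mathcal L=\{0\}$, because the members of $\mathcal L$ have the same range. Otherwise use the decomposition $\mathbf R^n=\operatorname{range}M_*\oplus\ker M_*$, in which $M_*=\operatorname{diag}(\Lambda_*,0)$ with $\Lambda_*$ nonsingular.

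For $M$ near $M_*$ we seek $L=(I\ \ Z)$ and $\Lambda$ such that $LM=\Lambda L$. In blocks, this means

$$\Lambda=M_{11}+ZM_{21},\qquad M_{12}+ZM_{22}=(M_{11}+ZM_{21})Z.$$

The implicit function theorem gives a locally unique smooth solution $\Phi(M)=(Z,\Lambda)$, with $\Phi(M_*)=(0,\Lambda_*)$.

If $Lr=0$, the same pair solves the equations for $M+t\,ru^T$, so $D\Phi(M)[ru^T]=0$. A general $r$ lies within $O(|Lr|)$ of $\ker L$, and $Lr=\Lambda^{-1}LMr$. This gives (i).

Let $M\in\mathcal L$ satisfy $\Phi(M)=\Phi(M_*)$. Then the first block row of $M$ is $(\Lambda_*\ \ 0)$. The second block row vanishes, since $M$ and $M_*$ have the same range. Thus $M=M_*$, which is (ii).

Lemma 3.3 applies in both cases. □

## 4. Divergence for some particular systems

Both examples use a part $aw^T$ of $M_k$, with $w\perp a$. A step almost orthogonal to $w$ turns $w$ through a small angle and leaves a residual along $a$. The next step is along $a$ and hardly changes the matrix. Angles of order $1/j$ have a divergent sum, while the resulting losses in $|w|$, of order $1/j^2$, have a finite sum.

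### 4.1. Smooth systems

*Proof of Theorem 2.2.* Let $M_*=J^{-1}B_*-I$. By (2.5), there are orthonormal vectors $a,b\in\ker M_*$ with $a\in\operatorname{range}M_*$. Choose a unit vector $v\perp\ker M_*$ with $M_*v=\sigma a$, $\sigma>0$. The matrix $N=M_*-\sigma av^T$ annihilates $a$, $b$, and $v$.

For $w$ in the plane $\Pi=\operatorname{span}\{b,v\}$, put

$$G(w)=I+N+aw^T=(I+N)(I+aw^T).$$

Since $w\cdot a=0$ and $JG(\sigma v)=B_*$, all these matrices have the same nonzero determinant.

Let $\varphi_j=\log j$ and

$$w_j=\rho_j(v\cos\varphi_j+b\sin\varphi_j),\qquad \rho_j=\sigma\prod_{i>j}\frac1{\cos(\varphi_i-\varphi_{i-1})}.$$

Then $\rho_j\to\sigma$, and $w_j$ is the orthogonal projection of $w_{j-1}$ on the line through $w_j$. Hence

$$w_{j-1}=w_j+\varepsilon_jp_j,$$

where $p_j\in\Pi$ is a unit vector orthogonal to $w_j$, and $\varepsilon_j\sim\sigma/j$. The limit points of $\{w_j\}$ fill the circle of radius $\sigma$ in $\Pi$.

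With $h_j=\exp(-j!)$, define

$$s_{2j}=h_jp_j,\qquad s_{2j+1}=h_j\varepsilon_ja,\qquad x^k=-\sum_{i\ge k}s_i.$$

Let $\gamma_j=h_{j+1}/(h_j\varepsilon_j)$. Define $A_j$ as the convergent infinite product determined by

$$A_j=A_{j+1}\,G(w_j)(I+\gamma_jp_{j+1}a^T)G(w_j)^{-1},\qquad A_j\to J. \tag{4.1}$$

Each $A_j$ is nonsingular, and $A_j=J+O(\gamma_j)$. Set

$$B_{2j}=A_jG(w_{j-1}),\qquad B_{2j+1}=A_jG(w_j).$$

Relation (2.4) holds for odd $k$ by (4.1). It holds for even $k$ because $G(w_j)(I+\varepsilon_jap_j^T)=G(w_{j-1})$. So we have a Broyden sequence for any $F$ such that $F(x^k)=-B_ks_k$.

For $k\in\{2j,2j+1\}$, direct computation gives $-B_ks_k=A_j(x^k-x^{2j+2})$. Thus

$$g_k:=-B_ks_k-Jx^k=O(jh_{j+1}).$$

On the other hand, $|x^{2j}|\sim h_j$ and $|x^{2j+1}|\sim\sigma h_j/j$. Therefore $x^k\to0$ q-superlinearly, and $|g_k|=O(|x^k|^m)$ for every $m$.

Let $\chi$ be a smooth function that equals $1$ near $0$ and is supported in the ball of radius $1/2$. Define

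$$\psi(x)=\sum_{k\ge k_0}\chi\Big(\frac{x-x^k}{|x^k|}\Big)\,g_k\cdot(x-x^k),\qquad F(x)=Jx+\nabla\psi(x).$$

For large $k_0$ the terms have disjoint supports, none containing $0$. The derivatives of order $m$ of the $k$th term are $O(|g_k|\,|x^k|^{1-m})$, so the series converges in every $C^m$ norm. Hence $\psi$ is smooth and compactly supported, and all its derivatives vanish at $0$. Also $F(x^k)=-B_ks_k$ for $k\ge k_0$.

The tail starting at $k_0$ is the required sequence. The limit points of its matrices are the $JG(w)$ with $w\in\Pi$ and $|w|=\sigma$. Finally, $\sup\|\nabla^2\psi\|\to0$ as $k_0\to\infty$, which proves the assertion on strong convexity. □

### 4.2. The quadratic system

We now prove Theorem 2.3, and we may assume $\delta<1$. We prescribe the sizes of the steps and reduce the secant equations to a leading system with very small remainders. The leading system has an explicit solution, which a fixed point argument corrects to an exact one.

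A scalar sequence is called *moderate* if it and its reciprocal are bounded in modulus by a power of $j$ for large $j$. Let $\lambda=1.839\ldots$ be the real root of $t^3=t^2+t+1$. The other two roots have modulus $\lambda^{-1/2}<1$.

**Lemma 4.1.** *There are $w_j,\bar v_j\in\mathbf R^4$ and $\bar e_j\in\mathbf R$, defined for large $j$, such that the following hold with $\bar m_j=\bar v_j\cdot\bar v_{j+1}/|\bar v_{j+1}|^2$.*

(i) *$|w_j|<\delta/2$, and $\{w_j\}$ does not converge.*

(ii) *$|\bar v_j|$, $\bar e_j$, and $\bar m_j$ are moderate, and $\|Dc(\bar v_j)^{-1}\|$ is bounded by a power of $j$.*

(iii) *We have*

$$w_j\cdot\bar v_j=0,\qquad w_{j-1}=w_j+\frac{\bar e_j\bar v_j}{|\bar v_j|^2},\qquad c(\bar v_j)=\frac{\bar m_j}{\bar e_{j+2}}\,\bar v_{j+3}. \tag{4.2}$$

*Proof.* Identify $(y_3,y_4)$ with $y_3+\mathrm i y_4$, and put

$$p_j=(1,\,3/j,\,\zeta_j),\qquad \zeta_j=\frac{\Gamma(j/3+1+\mathrm i)}{\Gamma(j/3+1)}=(j/3)^{\mathrm i}\big(1+O(1/j)\big).$$

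Since $\zeta_{j+3}=\big(1+3\mathrm i/(j+3)\big)\zeta_j$, we have

$$c(p_j)=(1+3/j)\,p_{j+3}. \tag{4.3}$$

The angle $\theta_j$ between $p_{j-1}$ and $p_j$ is $O(1/j)$. The first two coordinates show that it is at least a constant times $j^{-2}$. Fix $j_1$ such that $\theta_j<\pi/4$ for $j>j_1$.

Given $w_{j_1}\perp p_{j_1}$, let $w_j$ be the orthogonal projection of $w_{j-1}$ on $p_j^\perp$. Then

$$|w_{j-1}|\cos\theta_j\le|w_j|\le|w_{j-1}|.$$

Since $\prod\cos\theta_j>0$, the maps $w_{j_1}\mapsto w_j$ are isomorphisms $p_{j_1}^\perp\to p_j^\perp$ with uniformly bounded inverses.

If $w_j$ converges, its limit is orthogonal to $(1,0,\zeta)$ for all $|\zeta|=1$, so it lies on the second coordinate axis. The limit depends linearly and injectively on $w_{j_1}$. Thus convergence occurs only on a subspace of dimension at most one in the three-dimensional space $p_{j_1}^\perp$.

The linear functional $w_{j_1}\mapsto\varepsilon_j:=w_{j-1}\cdot p_j$ has norm at least a constant times $j^{-2}$. Hence the part of the unit ball where $|\varepsilon_j|<j^{-4}$ has measure $O(j^{-2})$. By the Borel–Cantelli lemma, we can choose $w_{j_1}$ so that (i) holds and $\varepsilon_j$ is moderate.

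Put $\bar v_j=\nu_jp_j$ and $\bar e_j=\nu_j\varepsilon_j$, with $\nu_j\ne0$. The first two equations of (4.2) then hold. By (4.3), the third becomes

$$\nu_{j+3}=K_j\nu_j\nu_{j+1}\nu_{j+2},\qquad K_j=\Big(1+\frac3j\Big)\frac{\varepsilon_{j+2}|p_{j+1}|^2}{p_j\cdot p_{j+1}}.$$

This is a linear recurrence for $\log|\nu_j|$ with forcing term $O(\log j)$. Its characteristic polynomial $t^3-t^2-t-1$ has no root on the unit circle. Summing the stable components over the past and the unstable component over the future gives a solution with $\log|\nu_j|=O(\log j)$. The signs of $\nu_j$ are chosen recursively.

Finally, $Dc(\bar v_j)=\nu_jDc(p_j)$, the matrices $Dc(p_j)$ are bounded, and $\det Dc(p_j)\to2$. This proves (ii). □

**The unknowns.** For $v\in\mathbf R^8$ write $v=(v',v'')\in\mathbf R^4\times\mathbf R^4$. Our unknowns are $v_j,T_j\in\mathbf R^8$ and $e_j,\kappa_j\in\mathbf R$, for $j\ge j_0-1$, where $j_0$ is large. Each has a reference value and a *level*, given below. The last column is used in Lemma 4.3.

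| Unknown | Reference value | Level | Equation |
|---|---|---|---|
| $e_{j+1}$ | $\bar e_{j+1}$ | $j-\frac14$ | (a) |
| $T'_{j+1}$ | $0$ | $j+1$ | (b) |
| $v'_j$ | $\bar v_j$ | $j$ | (c) |
| $\kappa_j$ | $0$ | $j+5$ | (d*) |
| $T''_j$ | $-\bar v_{j+2}/\bar e_{j+1}$ | $j-\frac12$ | (e) |
| $v''_{j+2}$ | $0$ | $j+4$ | (f) |

For $j\ge j_0$, a listed unknown of level $\ell$ ranges over the closed ball of radius $\exp(-\ell^2)$ about its reference value. The finitely many remaining unknowns are fixed at their reference values. The product $\mathcal K$ of these balls is convex, and compact in the product topology.

On $\mathcal K$ define

$$m_j=\frac{v_j\cdot v_{j+1}}{|v_{j+1}|^2},\qquad \tau_{j+1}=\frac{\kappa_j|v_{j+1}|^2-v_{j+1}\cdot T_j}{e_j}, \tag{4.4}$$

$$W_j=(w_j,0)+\sum_{i>j}\Big(\frac{e_iv_i}{|v_i|^2}-\frac{\bar e_i(\bar v_i,0)}{|\bar v_i|^2}\Big). \tag{4.5}$$

By (4.2), $W_j=W_{j+1}+e_{j+1}v_{j+1}/|v_{j+1}|^2$.

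We write $O^*(t)$ for a quantity bounded by $j^Ct$, and $\omega_j$ for any scalar, vector, or matrix bounded by $\exp(-\beta\lambda^j)$. The constants $C,\beta>0$ do not depend on $j\ge j_0$, on the large number $j_0$, or on the point of $\mathcal K$. Uniformly on $\mathcal K$, the sequences $e_j$, $|v_j|$, $m_j$ are moderate, and $T_j$, $\kappa_j$, $\tau_j$, $W_j$ are $O^*(1)$.

**The associated sequence.** Let $H_j=\exp(-\lambda^j)$, so that

$$H_{j+1}=H_jH_{j-1}H_{j-2}. \tag{4.6}$$

For each fixed $i$, both $H_{j+i}$ and $H_{j+i+1}/H_{j+i}$ are of the form $\omega_j$.

Split $\mathbf R^9=\mathbf R\times\mathbf R^8$. To a point of $\mathcal K$ we associate

$$s_{2j}=H_j\,(H_{j-2}\tau_j,\ v_j),\qquad s_{2j+1}=H_j\,(e_j,\ H_{j-1}T_j),$$

$$x^k=-\sum_{i\ge k}s_i,\qquad \Delta_k=\frac{F(x^{k+1})s_k^T}{|s_k|^2}.$$

Let $N_j$ be the $9\times9$ matrix with first row $(0,w_j^T,0)$ and all other rows zero. Put $\bar\Delta_{2j}=N_j-N_{j-1}$ and $\bar\Delta_{2j+1}=0$. For $k\in\{2j+1,2j+2\}$, define

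$$M_k=N_j-\sum_{i\ge k}(\Delta_i-\bar\Delta_i),\qquad B_k=I+M_k. \tag{4.7}$$

The series converges uniformly on $\mathcal K$, by (4.10) and (4.11) below. Thus (2.2) holds by construction, and only (2.3) remains to be imposed.

**Lemma 4.2.** *The secant equations (2.3) for $k=2j$ and $k=2j+1$ are equivalent to*

$$\begin{aligned}
&\text{(a)}&W_{j+1}\cdot v_j+m_je_{j+1}&=\omega_j,\\
&\text{(b)}&m_jT'_{j+1}+e_jv''_j&=\omega_j,\\
&\text{(c)}&m_jT''_{j+1}+c(v'_j)&=\omega_j,\\
&\text{(d)}&W_{j+1}\cdot T_j+e_{j+1}\kappa_j&=\omega_j,\\
&\text{(e)}&(e_j/e_{j+1})\,v'_{j+2}+\kappa_jT'_{j+1}+e_jT''_j&=\omega_j,\\
&\text{(f)}&(e_j/e_{j+1})\,v''_{j+2}+\kappa_jT''_{j+1}&=\omega_j.
\end{aligned}$$

*The six right-hand sides are continuous functions on $\mathcal K$. The left-hand sides vanish at the reference point.*

*Proof.* Put $g(x)=F(x)-x$, so that (2.3) reads

$$M_{k+1}s_k+g(x^k)-g(x^{k+1})=0.$$

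By (4.6),

$$x^{2j}=-H_j\,(e_j+\omega_j,\ v_j+\omega_j),\qquad x^{2j+1}=-H_j\,\big(e_j+\omega_j,\ H_{j-1}(T_j+\omega_j)\big). \tag{4.8}$$

Hence, by (2.6),

$$\begin{aligned}
g(x^{2j})&=H_j^2\big[(0,\ e_jv''_j,\ c(v'_j))+\omega_j\big],\\
g(x^{2j+1})&=H_j^2H_{j-1}\big[(0,\ e_jT''_j,\ 0)+\omega_j\big].
\end{aligned} \tag{4.9}$$

The term $O(|x|^3)$ contributes $O^*(H_j^3)$, which is absorbed in both remainders. It follows that $F(x^{2j})$ and $F(x^{2j+1})$ also have the forms (4.8). Therefore

$$\Delta_{2j}=-\frac1{|v_j|^2}\begin{pmatrix}e_j+\omega_j\\ H_{j-1}(T_j+\omega_j)\end{pmatrix}\big(H_{j-2}\tau_j,\ v_j^T\big), \tag{4.10}$$

$$\Delta_{2j+1}=-\frac{H_{j-1}H_{j-2}}{e_j^2}\begin{pmatrix}e_{j+1}+\omega_j\\ v_{j+1}+\omega_j\end{pmatrix}\big(e_j,\ H_{j-1}T_j^T\big). \tag{4.11}$$

Substitution in (4.7) gives

$$M_{2j+1}=\begin{pmatrix}
O^*(H_{j-1})&W_j^T+\omega_j\\[3pt]
H_{j-1}H_{j-2}\Big(\dfrac{v_{j+1}}{e_j}+\omega_j\Big)&H_j\Big(\dfrac{T_{j+1}v_{j+1}^T}{|v_{j+1}|^2}+\omega_j\Big)
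\end{pmatrix}. \tag{4.12}$$

Indeed, in the lower left block the main term comes from $\Delta_{2j+1}$, and $\Delta_{2j+2}$ contributes $O^*(H_jH_{j-1})$. In the lower right block the main term comes from $\Delta_{2j+2}$, and $\Delta_{2j+1}$ contributes $O^*(H_{j-1}^2H_{j-2})=O^*(H_jH_{j-1}/H_{j-3})$. The later terms are absorbed in the remainders as well.

Multiply (4.12) by $s_{2j}$. Since $H_{j-1}H_{j-2}^2=H_jH_{j-2}/H_{j-3}$, we get

$$M_{2j+1}s_{2j}=\big(H_j(W_j\cdot v_j+\omega_j),\ \ H_j^2(m_jT_{j+1}+\omega_j)\big).$$

With (4.9), this yields (a), (b), and (c).

For $k=2j+1$, write $M_{2j+2}=M_{2j+3}-\Delta_{2j+2}$. By (4.4),

$$(H_{j-1}\tau_{j+1},\ v_{j+1})\cdot s_{2j+1}=H_jH_{j-1}\kappa_j|v_{j+1}|^2.$$

Using (4.10) and (4.12) with index $j+1$, we find

$$M_{2j+2}s_{2j+1}=\begin{pmatrix}H_jH_{j-1}\,(W_{j+1}\cdot T_j+e_{j+1}\kappa_j+\omega_j)\\ H_j^2H_{j-1}\,\big((e_j/e_{j+1})v_{j+2}+\kappa_jT_{j+1}+\omega_j\big)\end{pmatrix}.$$

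Since $g(x^{2j+2})=O^*(H_{j+1}^2)$, this and (4.9) yield (d), (e), and (f).

All series converge uniformly on $\mathcal K$ and no denominator vanishes, so the remainders are continuous. The last assertion follows from (4.2). □

**Lemma 4.3.** *If $j_0$ is large enough, some point of $\mathcal K$ satisfies* (a)–(f) *for all $j\ge j_0+3$.*

*Proof.* Solve (f) with index $j$ for $v''_{j+2}$. Insert the result in (b) with index $j+2$, and solve for $T'_{j+3}$. Insert that in (d) with index $j+3$. We obtain

$$\text{(d*)}\qquad C_j\kappa_j+W''_{j+4}\cdot T''_{j+3}+e_{j+4}\kappa_{j+3}=\omega_j,$$

where the right-hand side is again continuous and

$$C_j=\frac{e_{j+1}e_{j+2}}{e_jm_{j+2}}\;W'_{j+4}\cdot T''_{j+1}.$$

Given these instances of (f) and (b), equation (d*) is equivalent to (d) with index $j+3$. By (4.2), the reference value of $C_j$ is $\bar e_{j+1}\bar e_{j+4}\bar m_{j+3}/(\bar e_j\bar m_{j+2})$. Hence $C_j$ is uniformly moderate on $\mathcal K$.

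At the reference point, the derivative of the left-hand side of (c) with respect to $v'_j$ is

$$D_j=Dc(\bar v_j)-\frac{c(\bar v_j)\bar v_{j+1}^T}{\bar v_j\cdot\bar v_{j+1}}=Dc(\bar v_j)\Big(I-\frac12\,\frac{\bar v_j\bar v_{j+1}^T}{\bar v_j\cdot\bar v_{j+1}}\Big).$$

Here we used $Dc(v)v=2c(v)$. The last factor has inverse $I+\bar v_j\bar v_{j+1}^T/(\bar v_j\cdot\bar v_{j+1})$, so $D_j^{-1}=O^*(1)$.

Define a continuous map $\Psi$ on $\mathcal K$ as follows. The new value of $v'_j$ is $v'_j-D_j^{-1}R_j$, where $R_j$ is the left-hand side of (c) minus its right-hand side. Every other unknown in the table occurs linearly on the left-hand side of its assigned equation, with a moderate scalar coefficient. Its new value is found by solving for that occurrence. Everything else, including the remainder, is evaluated at the old point. A fixed point of $\Psi$ satisfies (a), (b), (c), (d*), (e), and (f) for all $j\ge j_0$.

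Write $[\ell]=\exp(-\ell^2)$. Up to a term $\omega_j$, the distances of the new values from the reference values are bounded as follows.

- For $e_{j+1}$ the bound is $O^*([j])$. Its formula involves $v_j$, $v_{j+1}$, and $W_{j+1}$, and the lowest level that occurs is that of $v'_j$.
- For $T'_{j+1}$ it is $O^*(|v''_j|)=O^*([j+2])$.
- For $v'_j$ it is $O^*([j]^2+[j+\frac12])$. The linear term in $v'_j-\bar v_j$ cancels, and the other unknowns involved are $v''_j$, $v_{j+1}$, and $T''_{j+1}$.
- For $\kappa_j$ it is $O^*(|W''_{j+4}|+|\kappa_{j+3}|)=O^*([j+7])$, by (4.5).
- For $T''_j$ it is $O^*([j-\frac14])$, because the new value is $-v'_{j+2}/e_{j+1}+O^*(|\kappa_j|)+\omega_j$.
- For $v''_{j+2}$ it is $O^*(|\kappa_j|)=O^*([j+5])$.

So the new value of an unknown of level $\ell$ is within $O^*([\ell+\frac14])+\omega_j$ of its reference value. This is less than $[\ell]$ for large $j_0$. Hence $\Psi(\mathcal K)\subset\mathcal K$, and the Schauder–Tychonoff theorem provides a fixed point. □

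*Proof of Theorem 2.3.* Take the point given by Lemma 4.3. Its associated sequence satisfies (2.2) and (2.3) for all large $k$.

By (4.7), $\|B_k-I-N_j\|\to0$ for $k\in\{2j+1,2j+2\}$. By Lemma 4.1(i), $\{B_k\}$ does not converge, and $\|B_k-I\|<\delta<1$ for large $k$. In particular, these matrices are nonsingular. So every sufficiently late tail is a Broyden sequence whose starting data lie within $\delta$ of $(0,I)$.

By (4.8), $|x^{2j}|/H_j$ and $|x^{2j+1}|/H_j$ are moderate. This gives (2.7), and also $|x^{2j+2}|/|x^{2j+1}|\to0$. Finally,

$$\frac{|x^{2j+1}|}{|x^{2j}|}=O\Big(\frac{|\bar e_j|}{|\bar v_j|}\Big)=O(|w_j-w_{j-1}|).$$

This tends to zero, because $|w_j-w_{j-1}|^2=|w_{j-1}|^2-|w_j|^2$ by (4.2). The convergence is therefore q-superlinear. □

## 5. Final remarks

Broyden's method is the simplest member of the family in [13]: the parameter is the matrix itself, the norm is fixed, and there are no inner iterations. A theorem asserting convergence of the parameters for that family must therefore make further assumptions. By Theorem 2.3, it is not enough to assume that $F$ is a polynomial, nor to shrink the neighborhood of admissible starting data.

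Theorem 2.1 shows what survives. For Algorithm 2.1 under Assumptions 1 and 2, the eigenvalues of $B_k^{-1}J$ always converge, even when $B_k$ does not. The convergence results of [6, 16] fit the same picture. If $J$ is symmetric positive definite and $B$ is symmetric, then $J^{-1}B$ is diagonalizable, so $B$ cannot be exceptional.

On numerical evidence, Mannel [10] conjectured that Broyden's method has a q-order greater than one. By (2.7), this cannot hold for all starting data near the solution, even for quadratic systems.

Our examples use specially chosen starting data and exact arithmetic, and we make no claim about typical starts. We have not determined the least dimension in which divergence can occur for an analytic system under Assumptions 1 and 2. By Theorems 2.1 and 2.3, it lies between $3$ and $9$.
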